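# Dilution Series, Imperfect Standards, and Residual Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a new binary test is validated against a reference that misses some infections, its predictive values are only bounded, and it may be a dilation. I determine how far these bounds can be improved by running the same reference at other doses. The reference has known sensitivity, gives no false positives, and follows the single-hit Poisson model. Every infected person has load at least $\ell$. All results are worst-case over load distributions and hold in the limit $\ell\to0$. At the population level, a design matters only through the sum $D$ of its distinct doses, and the remaining ambiguity is an explicit function of $\cosh\sqrt{8\ell D}$. With $N$ participants who each supply $V$ standard doses, no study using a bounded number of binary tubes per person beats the total dose $V\ln N/(2\pi)$, even if it is adaptive. A hyperbolic-secant dilution series attains this limit. Observing exact particle counts multiplies the limit by $\pi$. These results give the exact exponential order of the sample needed to rule out dilation.

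## 1 Introduction

A validation study compares a new diagnostic test with an established one. If the established test misses some infections, the study does not show how the new test performs on the people who were missed. Ziegler (2020) derives the resulting sharp bounds on predictive values. He shows that the new test can be a *dilation* in the sense of Seidenfeld and Wasserman (1993): after either result, the set of possible infection probabilities contains the prior. He suggests that further laboratory data, such as PCR cycle thresholds, could tighten the bounds, and he leaves that extension open.

This paper asks how much can be gained without a better reference. A laboratory can vary the amount of specimen that goes into the reference it already has. Diluting a specimen makes the reference less sensitive. However, the rate at which positives disappear says something about how many infections were too faint to be detected in the first place.

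I use the standard model of dilution assays, in which a tube is positive if it receives at least one detectable particle. The distribution of loads, and its dependence on the new test, are otherwise unrestricted except for a floor $\ell$ on the load of an infected person. I study small floors, where the reference struggles most.

Proposition 1 identifies which pairs of accuracies a design can confound, up to boundary cases. The number and spacing of the doses matter only through their sum, the *total dose*. Suppose the reference's false negatives would fit into either reference-negative cell of the validation table. Then, as $\ell\to0$,

$$
\boxed{\ \text{worst-case width of the bounds}\ \approx\ \frac{\text{width from the table alone}}{\cosh\sqrt{8\times\text{floor}\times\text{total dose}}}\ }
$$

Thus enough dilutions remove nearly all ambiguity, although none of them is more sensitive than the original reference.

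The main result is that sampling error caps this gain. Suppose $N$ participants each supply $V$ standard doses. Propositions 2 and 3 show that the usable total dose is $V\ln N/(2\pi)$. An explicit series with one tube per person attains it. Neither adaptive dosing nor any fixed number of tubes per person does better. In the boxed case, guaranteeing half the original width takes $\ln N\approx1.36/(V\ell)$. Even an ideal quantitative assay only replaces $\ln N$ by $\pi\ln N$ (Proposition 4).

Obradović (2024) gives sharp bounds for general binary references. Obradović and Ziegler (2026) characterize dilation and construct a finite-sample test for it. Both start from the two-by-two table, whereas here the study's design is a choice. The Poisson dilution model is classical (Cochran, 1950).

Inferring undetected infections resembles the unseen-species problem (Efron and Thisted, 1976; Mao and Lindsay, 2007). I take the floor, and the duality between extrapolation and moment matching, from that literature. In particular, Wu and Yang (2019) determine the sample complexity of support-size estimation from counts up to constant factors.

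The proofs also draw on approximation theory. Newman (1976) used Blaschke products to show that the sum of the exponents governs the derivative of an exponential sum, up to constants. Lemmas 1 and 2 give an exact limit for the corresponding extrapolation problem. Brown and Grabovsky (2024) show that an error $\varepsilon$ in a completely monotone function on $[0,1]$ can grow to order $\varepsilon^{(2/\pi)\arcsin(1/s)}$ at a fixed $s>1$. Their exponent suggests the constant $1/(2\pi)$, but the target here is the limit $s\to\infty$. The hyperbolic spacing of doses follows sinc approximation (Stenger, 1993). The use of the three-lines theorem for counts follows Polyanskiy, Suresh and Wu (2017).

## 2 Main Analysis

All probabilities refer to the validation pool. Let $x$, $y$ and $z$ indicate infection, a positive reference and a positive new test. The table $P_{yz}:=P(y,z)$ has positive entries. Write $\gamma:=P(y=1)$ and $\zeta:=P(z=1)$.

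**Assumption 1 (Known standard).** The table is known. The reference has no false positives and has known sensitivity $\sigma\in(\gamma,1)$.

Prevalence is then $p=\gamma/\sigma$, and the reference misses a mass $m=p-\gamma$ of people. The only unknown is
$$a:=P(x=1,y=0,z=1).$$
It determines both posteriors:
$$P(x=1\mid z=1)=\frac{P_{11}+a}{\zeta},\qquad P(x=1\mid z=0)=\frac{P_{10}+m-a}{1-\zeta}.$$
Ziegler's bounds amount to
$$a\in I:=\big[\max\{0,m-P_{00}\},\ \min\{m,P_{01}\}\big].$$
Each posterior equals $p$ exactly when $a=a^\circ:=p\zeta-P_{11}$. The new test is therefore a dilation as long as $a^\circ$ cannot be excluded. I write $m_1:=a$ and $m_0:=m-a$ for the missed infections with each value of $z$, and $m_z'$ for the same quantities at $a'$.

**Assumption 2 (Single hit).** Each person has a load $\lambda\ge0$, and $x=1$ if and only if $\lambda>0$. Given $(\lambda,z)$, a tube with dose $d$ receives a Poisson$(d\lambda)$ number of particles, independently across tubes. It is positive if it receives any. The reference $y$ uses dose $1$. A person's doses sum to at most a fixed $V\ge1$.

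**Assumption 3 (Floor).** Every infected person has $\lambda\ge\ell$.

These assumptions are maintained throughout. For a finite signed measure $\nu$ on $[0,\infty)$, let $\|\nu\|$ be its total variation norm and let $\hat\nu(s):=\int e^{-s\lambda}d\nu(\lambda)$. The unit mass at $\lambda$ is $\delta_\lambda$.

A *population* is a pair of measures $\mu_z(\cdot)=P(\lambda\in\cdot\,,z)$ on $\{0\}\cup[\ell,\infty)$. Thus $\hat\mu_z(d)$ is the probability of result $z$ together with a negative tube at dose $d$. Let $\mathcal P_\ell(a)$ contain the populations with
$$\hat\mu_z(0)=P_{0z}+P_{1z},\qquad \hat\mu_z(1)=P_{0z},\qquad \mu_z(\{0\})=P_{0z}-m_z\qquad(z=0,1).$$
Only populations in some $\mathcal P_\ell(a)$ with $a\in I$ are considered.

The results share one formula. For $\kappa\ge0$, put $S(\kappa):=1/\cosh\sqrt{8\kappa}$. Call $a,a'\in I$ *$\kappa$-close* if
$$|a-a'|\le S(\kappa)\,(m_z+m_z')\qquad\text{for }z=0,1,\tag{1}$$
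and *strictly $\kappa$-close* if both inequalities are strict. Condition (1) says that each of $m_z,m_z'$ is at least $\tanh^2\sqrt{2\kappa}$ times the other. The largest distance between $\kappa$-close values is
$$W(\kappa):=\min\Big\{|I|,\ \ S(\kappa)\,m,\ \ \frac{2S(\kappa)}{1+S(\kappa)}\min\{P_{00},P_{01}\}\Big\}.\tag{2}$$
Indeed, a pair at distance $w$ exists exactly when some midpoint in $[w/(2S),\,m-w/(2S)]$ lies in $I$ at least $w/2$ from both ends. Comparing these constraints gives (2). Note that $W(0)=|I|$.

### 2.1 What a design identifies

A *design* is a finite set $\mathcal D\subset(0,V]$, with total dose $D:=\sum_{d\in\mathcal D}d$. Assigning people at random to its doses reveals $\hat\mu_z(d)$ for $d\in\mathcal D$. The design *confounds* $a$ and $a'$ if some populations in $\mathcal P_\ell(a)$ and $\mathcal P_\ell(a')$ agree on all these numbers.

This definition also covers several tubes per person. By inclusion–exclusion, their joint results carry the same information as the design consisting of all distinct subset sums of their doses.

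**Proposition 1 (Total dose).** *Let $\ell_n\to0$, and let $\mathcal D_n$ be any designs with $\ell_nD_n\to\kappa\in[0,\infty)$.*

1. *If $\mathcal D_n$ confounds $a_n$ and $a_n'$ at floor $\ell_n$, then every limit point of $(a_n,a_n')$ is $\kappa$-close.*
2. *If $a$ and $a'$ are strictly $\kappa$-close, then $\mathcal D_n$ confounds them for all large $n$.*

*Hence the worst-case length of the identified set for $a$ converges to $W(\kappa)$.*

The proofs use three lemmas from Appendix A. Lemma 1 turns similarity of Laplace transforms into closeness. Lemma 2 constructs a signed mixture of infected loads that imitates a healthy person. Lemma 3 embeds that mixture in two populations with the given table.

I also use the Blaschke bound. If $F$ is analytic with $|F|\le C$ on $\operatorname{Re}s>0$, and $F$ vanishes on a finite or countable set $\mathcal D\subset(0,\infty)$, then
$$|F(s)|\le C\prod_{d\in\mathcal D}\Big|\frac{s-d}{s+d}\Big|.\tag{3}$$
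For real $s>\sup\mathcal D$, the product is at most $e^{-2D/s}$.

*Proof.* Part 1 is trivial for $\kappa=0$. Otherwise, let $\nu_n=\mu_z-\mu_z'$ be the difference between the confounded populations. By (3), $|\hat\nu_n(s/\ell_n)|\le2e^{-2\ell_nD_n/s}$ for each $s>0$ and large $n$. Lemma 1 applies.

For part 2 we may assume $\kappa>0$, because adding doses makes confounding harder and $S$ is continuous. Put $\beta_n=1/(|\mathcal D_n|+2)$. Apply Lemma 2 to the set
$$\{d+\beta_n:\ d\in\mathcal D_n\cup\{0,1\}\},$$
whose sum lies in $[D_n,D_n+2]$. Multiply the resulting measure by $e^{-\beta_n\lambda}$. This gives a $\kappa$-admissible sequence $\eta_n$, in the sense of Appendix A, with $\hat\eta_n=1$ on $\mathcal D_n\cup\{0,1\}$. The two populations of Lemma 3 differ by multiples of $\eta_n-\delta_0$, so they agree on $\mathcal D_n$.

Finally, any $\kappa$-close pair of distinct values becomes strictly close when moved slightly toward its midpoint. This gives the statement about length. ∎

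For example, a twofold series $1,\frac12,\frac14,\dots$ with one tube per person has $D<2$, however long it is. It has $\kappa=0$, so Ziegler's bounds survive in full in the worst case. By contrast, testing each person at all of $V/2,\dots,V/2^k$ and recording the joint results gives $D=V(2^k-1)/2$.

### 2.2 What a finite study achieves

Now draw $N$ participants independently from the population. A *$k$-tube study* observes each participant's $z$ and runs at most $k$ binary tubes on that participant, with doses summing to at most $V$. The choice of the next participant and dose may be random and may depend on all earlier observations. Consider floors $\ell_N$ with
$$V\ell_N\ln N\to L\in(0,\infty).\tag{4}$$

Both bounds use the doses
$$d_j=U\operatorname{sech}\big((j-\tfrac12)h\big),\qquad j=1,2,\dots\tag{5}$$
As $h\to0$, their sum is $(1+o(1))\,U\pi/(2h)$. The same holds for the first $J$ doses if $Jh\to\infty$.

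Put $q(h):=\prod_{i\ge1}\tanh^2(ih/2)$. The function $\ln\coth(w/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$. Therefore
$$e^{-\pi^2/(2h)}\le q(h)=e^{-(1+o(1))\pi^2/(2h)}.\tag{6}$$
For $v,v'\ge0$,
$$\frac{|\operatorname{sech}v-\operatorname{sech}v'|}{\operatorname{sech}v+\operatorname{sech}v'}=\tanh\frac{|v-v'|}2\,\tanh\frac{v+v'}2 .$$
At $s=U\operatorname{sech}v$, the product in (3) is thus $\prod_{j\in\mathbb Z}\tanh\big(|v-(j-\frac12)h|/2\big)$. It follows that
$$\prod_{j\ge1}\Big|\frac{s-d_j}{s+d_j}\Big|\le q(h)\quad(0<s\le U),\qquad\quad\prod_{i\le J,\ i\ne j}\Big|\frac{d_j-d_i}{d_j+d_i}\Big|\ge q(h).\tag{7}$$
The first inequality holds because the $i$-th lattice point on either side of $v$ is within $ih$ of $v$. The second product consists of some of the factors of $q(h)$.

**Proposition 2 (An optimal dilution series).** *Assume (4) and let $\kappa=L/(2\pi)$. Assign $\lfloor N/J\rfloor$ participants to each of the first $J$ doses in (5), with one tube each, where*
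$$U=V,\qquad h=\frac{\pi^2}{\ln N-\sqrt{\ln N}},\qquad J=\lceil(\ln N)^2\rceil .$$
*There is an interval $C_N$ that contains the true $a$ with probability tending to one, uniformly over populations. Along any sequence of samples, every limit point of pairs in $C_N$ is $\kappa$-close. In particular, $|C_N|\le W(\kappa)+o(1)$ uniformly over samples.*

*Proof.* Put $\varepsilon=(\ln N)^2/\sqrt N$. Say that a population *fits* if each $\hat\mu_z(d_j)$ is within $\varepsilon$ of its sample frequency. Let $C_N$ collect the values $a$ of the fitting populations. It is an interval by convexity. By Hoeffding's inequality, the true population fails to fit with probability at most $4Je^{-2\lfloor N/J\rfloor\varepsilon^2}\to0$.

Let $\nu=\mu_z-\mu_z'$ for two fitting populations. Define
$$B_j(s)=\prod_{i\le J,\ i\ne j}\frac{s-d_i}{s+d_i},\qquad G(s)=\sum_{j\le J}\frac{\hat\nu(d_j)}{B_j(d_j)}B_j(s).$$
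By (6) and (7), the absolute values of the coefficients in $G$ sum to at most
$$2J\varepsilon\, e^{\pi^2/(2h)}=2J(\ln N)^2e^{-\sqrt{\ln N}/2}.$$
This is below one for large $N$. Then $\hat\nu-G$ is bounded by $3$ on the right half-plane and vanishes at $d_1,\dots,d_J$. By (3), for real $s>V$,
$$|\hat\nu(s)|\le3e^{-2D/s}+\max_j|B_j(s)|\le4e^{-2(D-V)/s}.$$
Since $D=(1+o(1))V\ln N/(2\pi)$, we have $\ell_N(D-V)\to\kappa$. Lemma 1 applies. ∎

The next result shows that no $k$-tube study does better.

**Proposition 3 (Lower bound).** *Assume (4), fix $k$, and let $\kappa=L/(2\pi)$. If $a$ and $a'$ are strictly $\kappa$-close, there are populations in $\mathcal P_{\ell_N}(a)$ and $\mathcal P_{\ell_N}(a')$ for which the total variation distance between the laws of the data tends to zero, uniformly over $k$-tube studies.*

*Consequently, for each $w<W(\kappa)$, any confidence interval with uniform coverage $1-\alpha$ has length at least $w$ with probability at least $1-2\alpha-o(1)$ at some population.*

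*Proof.* Choose $\beta>0$ so that $a$ and $a'$ are strictly $\kappa'$-close for $\kappa'=(1+\beta)^2\kappa$. Constants $C$ below depend neither on $N$ nor on the study.

*Step 1: a perturbation that is small at every dose.* Apply Lemma 2 to the infinite series (5) with
$$U=(1+\beta)V,\qquad h=\frac{\pi^2}{(1+\beta)\ln N}.$$
Its sum times $\ell_N$ tends to $\kappa'$. By (3), (6) and (7), the transform of the resulting measure is within $e_N:=N^{-1/2-\beta/4}$ of one on $(0,U]$, for large $N$.

Multiply that measure by $e^{-\beta V\lambda}$ and call the product $\eta_N$. This sequence is $\kappa'$-admissible, and $F:=\hat\eta_N-1$ satisfies $|F|\le e_N$ on $[0,V]$.

*Step 2: its derivatives are small.* Fix an integer $M>k$ with $(\frac12+\frac\beta4)(1-\frac kM)>\frac12$. Because $\lambda^Me^{-\beta V\lambda}$ is bounded, $|F^{(M)}|\le C$ on $[0,V]$.

Take a subinterval of $[0,V]$ with endpoint $s$ and length $t=e_N^{1/M}$. On it, the Taylor polynomial of $F$ at $s$ of degree $M-1$ is bounded by $e_N+Ct^M\le Ce_N$. Rescale the subinterval to unit length. Equivalence of norms on polynomials of fixed degree gives $|F^{(j)}(s)|\,t^j\le Ce_N$ for $j<M$. Hence
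$$\max_{0\le j\le k}\ \sup_{[0,V]}|F^{(j)}|=o(N^{-1/2}).\tag{8}$$
Add signed atoms of size $O(e_N)$ at loads $1$ and $2$ so that $F(0)=F(1)=0$ exactly. This preserves (8) and admissibility. Lemma 3 with $\Gamma=\delta_1$ now gives two populations, with $\mu_z,\mu_z'\ge c\,\delta_1$ for a fixed $c>0$.

*Step 3: one participant.* Consider a participant with result $z$, positive tubes at doses $t_1,\dots,t_j$, and negative tubes with doses summing to $s$. The likelihood of this record is
$$Q=\int e^{-s\lambda}\prod_{i\le j}(1-e^{-t_i\lambda})\,d\mu_z\ \ge\ c\,e^{-V}\prod_{i\le j}t_i,$$
using $1-e^{-t}\ge te^{-t}$. Let $Q'$ be the likelihood under the other population. Then
$$|Q-Q'|=|a-a'|\,\Big|\int_0^{t_1}\!\!\cdots\!\int_0^{t_j}F^{(j)}(s+u_1+\dots+u_j)\,du\Big|.$$
By (8), $|Q'/Q-1|\le r_N$ for a number $r_N=o(N^{-1/2})$ that does not depend on the record.

*Step 4: the whole study.* The results $z$ have the same law under both populations. Given all past observations, the probability of the next tube's result is a ratio of two likelihoods from Step 3, both for the participant concerned. The two populations' conditional probabilities therefore have ratio within $3r_N$ of one.

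Each tube contributes at most $9r_N^2$ to the Kullback–Leibler divergence, since that divergence is bounded by the $\chi^2$ divergence. By the chain rule, the total is at most $9kNr_N^2\to0$. Pinsker's inequality proves the first claim.

For the second, take a strictly close pair with $|a-a'|\ge w$. Under either population, a valid interval contains both values with probability at least $1-2\alpha-o(1)$. ∎

Lowering the floor only enlarges $\mathcal P_\ell(a)$. So if $\ell_N\ln N\to0$, no $k$-tube study improves on the width $|I|$ in the worst case.

### 2.3 Ruling out dilation

Suppose that $0<a^\circ<m$, so the table is a dilation. Let the true value be $a\in I\cap(0,m)$ with $a\ne a^\circ$, and let $m_z^\circ$ be the missed infections at $a^\circ$. Define
$$\rho:=\min_z\min\Big\{\frac{m_z}{m_z^\circ},\frac{m_z^\circ}{m_z}\Big\},\qquad L^*:=\pi\,\big(\operatorname{artanh}\sqrt\rho\,\big)^2 .$$

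**Corollary 1 (Critical sample size).** *Assume (4), and consider testing the null $\mathcal P_{\ell_N}(a^\circ)$ against $\mathcal P_{\ell_N}(a)$.*

1. *If $L>L^*$, a one-tube study makes both error probabilities tend to zero uniformly.*
2. *If $L<L^*$ and $k$ is fixed, every level-$\alpha$ test based on a $k$-tube study has worst-case power at most $\alpha+o(1)$.*

*Proof.* For $\kappa=L/(2\pi)$, the two values are $\kappa$-close exactly when $\tanh^2\sqrt{2\kappa}\le\rho$, that is, when $L\le L^*$. For part 1, reject when $a^\circ\notin C_N$. By Proposition 2, $C_N$ cannot contain both values once $N$ is large. Part 2 follows from Proposition 3. ∎

## 3 Applications

The figures below evaluate the limiting formulas. They are not guarantees at a particular $N$ or $\ell$.

### 3.1 A dilation that meets the WHO requirement

Ziegler's hypothetical antigen test has $(P_{00},P_{01},P_{10},P_{11})=(0.395,\,0.012,\,0.115,\,0.478)$. At $\sigma=0.6$, we get $I\approx[0.0003,\,0.012]$ and $a^\circ\approx0.0063$.

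Suppose the antigen test in fact has no false positives, so that $a=0.012$. Then $\rho\approx0.524$ and $L^*\approx2.63$. With population data, a design excludes dilation for every load distribution once $\ell D$ exceeds about $0.42$. With sample data, the corresponding threshold is $\ln N\approx2.63/(V\ell)$.

### 3.2 Chest CT scans

The data of Ai et al. (2020), as tabulated by Ziegler, are $(0.1036,\,0.3037,\,0.0207,\,0.5720)$ in the same order. At $\sigma=0.85$ they form a dilation, with $m\approx0.1046$ and $a^\circ\approx0.0386$. Table 1 reports $W(\kappa)/(1-\zeta)$, the worst-case width of the bounds on infection after a negative scan.

**Table 1: Residual ambiguity after a negative CT scan**

| $\kappa=\ell D$ | 0 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Required $V\ell\ln N$ | 0 | 0.63 | 3.14 | 6.28 | 12.57 |
| Width (percentage points) | 83.3 | 59.0 | 22.4 | 9.9 | 3.1 |

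## 4 Discussion and Extension

### 4.1 Cycle thresholds

A cycle threshold is a noisy measure of the number of particles in a tube. As a benchmark, let a *count study* observe $z$ and the exact count $K\sim\text{Poisson}(V\lambda)$ for each participant. Its lower bound also applies to any readout obtained by adding known noise to $K$.

**Proposition 4 (Exact counts).** *Under (4), the conclusions of Propositions 2 and 3 hold for count studies with $\kappa=L/2$.*

In the limit, exact counts on $N$ people therefore achieve what binary tubes achieve on $N^\pi$ people.

*Proof. Upper bound.* Put $\varepsilon=\ln N/\sqrt N$. Let a population fit if its law of $(z,K)$ is within Euclidean distance $\varepsilon$ of the empirical law, and define $C_N$ as before. The expected squared distance at the truth is at most $1/N$, so coverage tends to one uniformly.

For two fitting populations, let $\nu=\mu_z-\mu_z'$, and let $\Delta_i$ be the difference in $P(z,K=i)$. Fix $b>\frac12$. On the line $\operatorname{Re}u=b$, Cauchy–Schwarz gives
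$$|\hat\nu(V/u)|=\Big|\sum_i\Delta_i(1-1/u)^i\Big|\le\frac{2\varepsilon|u|}{\sqrt{2b-1}}.$$
The function $\hat\nu(V/u)/(1+u)$ is analytic and bounded by $2$ on $\operatorname{Re}u>0$. By the three-lines theorem,
$$|\hat\nu(V/u)|\le2(1+u)\big(\varepsilon/\sqrt{2b-1}\big)^{u/b}\qquad(0<u<b).$$
Take $u=V\ell_N/s$, let $N\to\infty$, and then let $b\downarrow\frac12$. This yields $\limsup|\hat\nu(s/\ell_N)|\le2e^{-L/s}$, and Lemma 1 applies.

*Lower bound.* Define $\beta$, $\kappa'$, $U$ and $e_N$ as in Proposition 3, now with $\kappa=L/2$. Apply Lemma 2 to finite sets of doses whose maximum tends to zero and whose sum is $(1+\beta)U\ln N/2$.

Let $s=U-Vv$ with $|v|\le1+\beta/2$. Then $\operatorname{Re}s\ge\beta V/2$ and $|s|^2\le2U\operatorname{Re}s$. Uniformly over such $s$ and the doses $d$,
$$\Big|\frac{s-d}{s+d}\Big|^2=1-\frac{4d\operatorname{Re}s}{|s+d|^2}\le\exp\Big(-\frac{2d}{U+o(1)}\Big).$$
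Multiply the measure by $e^{-\beta V\lambda}$ and add the two correcting atoms as before. By (3), the resulting $F$ satisfies $|F(V(1-v))|\le Ce_N$ for $|v|\le1+\beta/2$.

Apply Lemma 3 with $\Gamma$ the law of one plus an exponential variable of mean $2/(\beta V)$. The generating function of the $\Delta_i$ is $\pm(a-a')F(V(1-v))$. Cauchy's estimate gives $|\Delta_i|\le Ce_N(1+\beta/2)^{-i}$.

Under $\Gamma$, the count is a Poisson$(V)$ variable plus an independent geometric variable with ratio $(1+\beta/2)^{-1}$. So both populations have $P(z,K=i)\ge c'(1+\beta/2)^{-i}$ for some $c'>0$. Each participant's likelihood ratio is therefore $1+O(e_N)$, and the total divergence is $O(Ne_N^2)\to0$. ∎

### 4.2 The role of the assumptions

The lower bounds remain valid in any model that contains this one. They therefore survive uncertainty about $\sigma$, about the table, or about whether the dose response is Poisson.

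The upper bounds rely on Assumption 2. If a tube were positive exactly when $d\lambda$ exceeded a fixed threshold, dilution would reveal nothing about the people missed at dose one. They also rely on the floor, as the case $\kappa=0$ shows.

Finally, I have not established rates of convergence, and a particular load distribution can leave less ambiguity than the worst case.

## Appendix A: Imitating a healthy person with infected loads

Throughout, $\ell_n\to0$ and $\kappa>0$. Call a sequence of signed measures $\eta_n$ on $[\ell_n,\infty)$ *$\kappa$-admissible* if
$$\limsup\|\eta_n\|\le\cosh\sqrt{8\kappa}\qquad\text{and}\qquad\int(1-e^{-\lambda})\,d|\eta_n|\to0 .$$
Admissibility is preserved by multiplying by $e^{-\beta_n\lambda}$ with $\beta_n\ge0$, and by adding measures on $[\ell_n,\infty)$ of vanishing norm.

I use two classical facts about an entire function $g$ of exponential type at most $\tau$ (see Boas, 1954, Chapter 6).

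- **Paley–Wiener.** If $g$ is square integrable on $\mathbb R$, its Fourier transform vanishes outside $[-\tau,\tau]$.
- **Duffin–Schaeffer.** If $g$ is real with $|g|\le1$ on $\mathbb R$, then $|g(iv)|\le\cosh(\tau v)$ for real $v$.

**Lemma 1.** *Let $\nu_n$ be signed measures on $\{0\}\cup[\ell_n,\infty)$ with bounded norms. Suppose that, for some $C$,*
$$\limsup_n|\hat\nu_n(s/\ell_n)|\le Ce^{-2\kappa/s}\qquad\text{for all }s>0.\tag{9}$$
*Then*
$$\liminf_n\Big(\int_{\lambda>0}e^{-\lambda}d|\nu_n|-|\nu_n(\{0\})|\cosh\sqrt{8\kappa}\Big)\ge0 .$$
*In particular, suppose (9) holds for both differences $\mu_z-\mu_z'$ between populations in $\mathcal P_{\ell_n}(a_n)$ and $\mathcal P_{\ell_n}(a_n')$. Then every limit point of $(a_n,a_n')$ is $\kappa$-close.*

*Proof.* Put $\tau=\sqrt{8\kappa}$ and rescale by $t=\lambda/\ell_n$. Pass to a subsequence that attains the lower limit. Refine it so that $\nu_n(\{0\})\to w$ and the rest of the rescaled measure converges weak-$*$ to a measure $\eta$ on $[1,\infty)$. Testing against compactly supported functions gives
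$$\|\eta\|\le\liminf\int_{\lambda>0}e^{-\lambda}d|\nu_n|.$$
It suffices to show $\|\eta\|\ge|w|\cosh\tau$.

The limit $\nu=w\delta_0+\eta$ satisfies $|\hat\nu(s)|\le Ce^{-2\kappa/s}$. Define the bounded continuous function $\psi(\xi)=\int\cos(\xi\sqrt t)\,d\nu(t)$. The Gaussian integral gives
$$\int_0^\infty e^{-u\xi^2}\psi(\xi)\,d\xi=\sqrt{\frac{\pi}{4u}}\ \hat\nu\Big(\frac1{4u}\Big)=O(e^{-\tau^2u})\qquad(u\to\infty).$$
The part of this integral over $\xi>\tau$ is also $O(e^{-\tau^2u})$. Hence
$$H(u)=\int_0^\tau e^{u(\tau^2-\xi^2)}\psi(\xi)\,d\xi$$
is bounded on the positive real axis. It is also entire of exponential type and bounded on $\operatorname{Re}u\le0$.

Phragmén–Lindelöf in the two remaining quadrants shows that $H$ is bounded, hence constant. Letting $u\to-\infty$ gives $H=0$. Differentiating at zero shows that $\psi$ is orthogonal on $[0,\tau]$ to every polynomial in $\xi^2$. So $\psi=0$ on $[0,\tau]$.

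For $0<b<\tau$ and $\epsilon=(\tau-b)/2$, set
$$g(v)=\cos\big(b\sqrt{v^2-1}\big)\Big(\frac{\sin\epsilon v}{\epsilon v}\Big)^2 .$$
This function is even, entire of type at most $\tau$, and square integrable on $\mathbb R$. By Paley–Wiener it is an integral of $\cos(\xi v)$ against an integrable function of $\xi\in[0,\tau]$. Therefore $\int g(\sqrt t)\,d\nu=0$. Since $g(0)=\cosh b$ and $|g|\le1$ on $[1,\infty)$, we obtain $|w|\cosh b\le\|\eta\|$. Let $b\uparrow\tau$.

For the last claim, $\nu_n=\mu_z-\mu_z'$ has $|\nu_n(\{0\})|=|a_n-a_n'|$ and $\int_{\lambda>0}e^{-\lambda}d|\nu_n|\le m_z+m_z'$. ∎

**Lemma 2.** *Let $\mathcal D_n$ be finite or countable sets of positive numbers with a common upper bound. Suppose their sums satisfy $\ell_nD_n\to\kappa$. Then there is a $\kappa$-admissible sequence with $\hat\eta_n=1$ on $\mathcal D_n$ for all large $n$.*

*Proof.* Let $E_n$ be the real linear span of the functions $e^{-d\lambda}$, $d\in\mathcal D_n$. The main step is to show that
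$$\limsup|f_n(0)|\le\cosh\sqrt{8\kappa}\quad\text{whenever }f_n\in E_n\text{ and }|f_n|\le1\text{ on }[\ell_n,\infty).\tag{10}$$
Write $g_n(t)=f_n(\ell_n(1+t))=\sum_jc_je^{-b_jt}$, a finite sum. Then $|g_n|\le1$ on $[0,\infty)$, $\sum_jb_j\le\ell_nD_n$, and $b^*:=\max_jb_j\to0$. Define
$$\Phi_n(u)=\sum_j\frac{c_j}{1+b_ju}.$$
For $\operatorname{Re}u>0$ this equals $u^{-1}\int_0^\infty e^{-t/u}g_n(t)\,dt$, so $|\Phi_n(u)|\le|u|/\operatorname{Re}u$.

The rational function
$$\frac{\Phi_n(u)}{2-u}\prod_j\frac{1+b_ju}{1+b_j(2-u)}$$
has no poles in $\operatorname{Re}u\le1$ and vanishes at infinity. On $\operatorname{Re}u=1$ we have $2-u=\bar u$, so its modulus there is at most one. By the maximum principle, the same bound holds on all of $\operatorname{Re}u\le1$.

Now use $1+b_j(2-u)=(1+b_ju)+2b_j(1-u)$, together with $|\Phi_n(u)|\le|u|$ for $\operatorname{Re}u\ge1$. For $|u|=r<1/b^*$, this gives
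$$|\Phi_n(u)|\le M_n(r):=(2+r)\exp\Big(\frac{2\ell_nD_n(1+r)}{1-rb^*}\Big).$$
The $i$-th Taylor coefficient of $\Phi_n$ at zero is $g_n^{(i)}(0)$. Cauchy's estimate therefore yields $|g_n(t)|\le M_n(r)e^{|t|/r}$ for all complex $t$.

By Montel's theorem, every subsequence of $g_n$ has a further subsequence converging locally uniformly to an entire function $g$. The limit is real and bounded by one on $[0,\infty)$, and
$$|g(t)|\le(2+r)\exp\big(2\kappa(1+r)+|t|/r\big)\qquad\text{for all }r>0 .$$
Taking $r=\sqrt{|t|/(2\kappa)}$ shows that $v\mapsto g(v^2)$ has exponential type at most $\sqrt{8\kappa}$. By Duffin–Schaeffer, $|g(-1)|\le\cosh\sqrt{8\kappa}$. Since $f_n(0)=g_n(-1)$, this proves (10).

By Hahn–Banach and the Riesz representation theorem for $C_0[\ell_n,\infty)$, the functional $f\mapsto f(0)$ on $E_n$ is represented, for large $n$, by a measure $\eta_n$ with $\limsup\|\eta_n\|\le\cosh\sqrt{8\kappa}$. It satisfies $\hat\eta_n=1$ on $\mathcal D_n$.

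By (3), the measures $\eta_n-\delta_0$ satisfy (9). Lemma 1 then gives $\liminf\int e^{-\lambda}d|\eta_n|\ge\cosh\sqrt{8\kappa}$. Subtracting this from the bound on $\|\eta_n\|$ proves the second admissibility condition. ∎

**Lemma 3.** *Let $a,a'\in I$ be strictly $\kappa$-close. Let $\eta_n$ be $\kappa$-admissible with $\hat\eta_n(0)=\hat\eta_n(1)=1$, and let $\Gamma$ be a probability measure on $[1,\infty)$. There is $c>0$ such that, for large $n$, some populations in $\mathcal P_{\ell_n}(a)$ and $\mathcal P_{\ell_n}(a')$ satisfy*
$$\mu_z-\mu_z'=(m_z-m_z')(\eta_n-\delta_0),\qquad\mu_z,\mu_z'\ge c\,\Gamma\qquad(z=0,1).$$

*Proof.* Fix $z$. Let $\theta^+-\theta^-$ be the Jordan decomposition of $(m_z-m_z')\eta_n$, and put
$$u^\pm=\int e^{-\lambda}d\theta^\pm,\qquad v^\pm=\int(1-e^{-\lambda})\,d\theta^\pm .$$
Then $u^+-u^-=m_z-m_z'$ and $v^+=v^-\to0$. Define
$$u:=m_z-u^+=m_z'-u^-,\qquad v:=P_{1z}-v^+ .$$
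We have $2u\ge m_z+m_z'-|a-a'|\,\|\eta_n\|$. By strict closeness, there is $c>0$ with $u,v\ge2c$ for both $z$ and all large $n$.

Set $u^*=u-c\hat\Gamma(1)$ and $v^*=v-c(1-\hat\Gamma(1))$. Both lie in $[c,1]$. Let $\omega$ be $c\,\Gamma$ plus an atom of mass $u^*+v^*$ at the load $\ln(1+v^*/u^*)$. That load is at least $\ln(1+c)$, which exceeds $\ell_n$ for large $n$. By construction,
$$\int e^{-\lambda}d\omega=u,\qquad\int(1-e^{-\lambda})\,d\omega=v.$$
The required populations are
$$\mu_z=(P_{0z}-m_z)\delta_0+\theta^++\omega,\qquad\mu_z'=(P_{0z}-m_z')\delta_0+\theta^-+\omega .\qquad∎$$
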